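# Geodesic principal component analysis in high dimensions: spurious clusters on spheres and Kendall's shape spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study principal component analysis based on geodesics when the dimension $D$ is much larger than the sample size $N$. The data are isotropic Gaussian perturbations, of fixed relative size, of a point on a sphere or of a planar shape. As $N\to\infty$ and $D/N\to\infty$, the scores on the first principal component geodesic undergo a transition at $D\asymp N^3$. Below it they are Gaussian, as the Euclidean scores are throughout. Beyond an explicit multiple of $N^3$ a gap opens in their distribution. For $D\gg N^3$ they collapse to two values, and the first two components display four clusters, although the data are pure noise. For even $N$ the first splitting is an approximate ground state of the Sherrington–Kirkpatrick spin glass. In the same regime there are weak continuous signals that Euclidean analysis recovers and that geodesic analysis replaces by a split at the median. For fixed even $N$ and a growing number of landmarks, we prove the collapse to two points for nondegenerate shapes in any spatial dimension.

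*Keywords:* Shape analysis; principal component analysis; geodesic; high dimension, low sample size; data piling; spin glass

2020 Mathematics Subject Classification: Primary 62R30; 60D05. Secondary 62H25; 60B20; 82B44

## 1. Introduction

Principal component analysis (PCA) on a sphere or a shape space is usually performed in a tangent space. Huckemann and Ziezold [15] proposed instead to fit geodesics by least squares in the intrinsic metric. The method was carried over to planar shapes in [13] and to all of Kendall's shape spaces in [14]; a related method is due to Fletcher *et al.* [11]. A basic question is whether intrinsic and Euclidean analysis give the same picture of the data. The numerical comparisons in [13], [15], and [21], and the small-scale expansions in [17], address this question in fixed dimension.

Densely landmarked shapes, however, have far more coordinates than there are specimens. For Euclidean PCA this situation is well understood; see [12], [16], and [20], and see [9] for distribution theory on high-dimensional spheres and shape spaces. In particular, isotropic noise places the sample near the vertices of a regular simplex [12]. We know of no corresponding theory for principal component geodesics.

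Our starting point is an observation in [15, Section 6.4]. For a certain equilateral triangle on the two-sphere all Euclidean principal directions fit equally well, whereas only finitely many geodesics are optimal. Thus curvature breaks the tie. Since a high-dimensional noise sample is nearly equilateral, this effect competes with the sampling fluctuations of the covariance matrix. We show that it wins once the dimension exceeds the order $N^3$, and that it then divides the sample into two equal groups.

The main step is a deterministic reduction. For nearly equilateral samples on spheres and planar shape spaces, geodesic PCA asymptotically maximizes the usual variance minus an explicit multiple of the kurtosis of the scores. Small kurtosis is a classical criterion for finding clusters [19]. Here it is imposed by the geometry, whether or not the data have clusters. Under Gaussian noise the resulting criterion is the energy of a spin glass in a double-well potential, of a kind studied in physics (see, e.g. [5]).

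Spurious groups are known from supervised methods [1], [7], and from projection pursuit [4]. In contrast to these, geodesic PCA uses no labels and makes no deliberate search for non-Gaussian structure. Parisi's constant, which appears below, is known to govern random bisection problems [8]. The order $N^3$ also separates Wishart from Wigner matrices in total variation [6], but we do not use that fact.

The results for growing $N$ are stated in Section 2. In Section 3 we record the convexity property behind them. In Section 4 we treat fixed $N$ on all of Kendall's shape spaces. Section 5 contains the reduction, and Section 6 its application to noisy data.

## 2. PCA based on geodesics in high dimensions

### 2.1. Principal component geodesics and scores

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $S$ be the unit sphere of $\mathbb K^{n+1}$, with $\langle x,y\rangle=\sum_jx_j\bar y_j$. For $\mathbb K=\mathbb R$ put $M=S$ and $D=n$. For $\mathbb K=\mathbb C$ let $M=S/S^1$, which is Kendall's space of planar shapes with $n+2$ landmarks, and put $D=2n$. In both cases $D=\dim M$, and the geodesics are represented by
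$$\gamma(t)=x\cos t+v\sin t,\qquad x,v\in S,\quad\langle x,v\rangle=0 .$$

Following [15], a *first principal component geodesic* to $p_1,\dots,p_N$ minimizes
$$F(\gamma):=\sum_{i=1}^Nd(p_i,\gamma)^2 .$$
A *second* one minimizes $F$ among the geodesics that meet the first and are orthogonal to it at all common points. Our results hold for every choice of minimizers, so uniqueness is not needed.

Let $\gamma(t_i)$ be the projection of $p_i$ onto $\gamma$. In Sections 5 and 6 the projections will turn out to be unique and to lie in a short arc. Centring and scaling the $t_i$ gives the *score vector*, which is defined up to sign and belongs to
$$\mathcal S:=\Big\{\xi\in\mathbb R^N:\sum_i\xi_i=0,\ \sum_i\xi_i^2=N\Big\}.$$
The *Euclidean score vector* is obtained in the same way from the first principal component of the Procrustes tangent coordinates [10], which are recalled in Section 5.1.

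We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbf 1=(1,\dots,1)^\top$. Squares and signs of vectors are taken entrywise, with $\operatorname{sgn}0:=1$. The relation $\xi\approx\xi'$ means that $|\xi-\xi'|=o(\sqrt N)$. The empirical distribution of the entries of $\xi$ is $\mathcal L(\xi)$, and $\mathcal W$ is the quadratic Wasserstein distance. Finally, $\mathcal N$ is the standard normal law and $\mathcal R$ is the uniform law on $\{-1,1\}$.

### 2.2. The perturbation model

Fix $\rho\in(0,\pi/2)$ and put
$$\alpha:=\sin^2\rho,\qquad\beta:=\cos^2\rho,\qquad c:=\frac{\sin2\rho-2\rho\cos2\rho}{8\rho\cos^2\rho}>0 .$$
Let $\mu,\nu\in S$ be orthogonal, let $z\in\mathcal S$, and let $\theta\ge0$. The data are
$$p_i=\frac{q_i}{|q_i|},\qquad q_i=\mu+\tan\rho\,\bigg(\sqrt{\frac{\theta}{N}}\,z_i\nu+\frac{g_i}{\sqrt D}\bigg),\tag{2.1}$$
where all real coordinates of $g_1,\dots,g_N$ are independent standard normal variables. For $\theta=0$ this is the usual isotropic landmark model [10], and the data lie at distance about $\rho$ from $\mu$. For $\theta>0$ the noise is added to points on a geodesic, with true scores $z$.

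In the complex case rotate each $p_i$ so that $\langle p_i,\mu\rangle\ge0$. Write $p_i=a_i\mu+w_i$ with $w_i\perp\mu$, and define the Hermitian matrix $H$ by
$$(\langle w_j,w_i\rangle)_{i,j}=\alpha(I+H).\tag{2.2}$$
For pure noise, $\|H\|$ has the order $\eta:=\sqrt{N/D}$.

### 2.3. Main results

Let $W$ be an $N\times N$ matrix from the Gaussian orthogonal ensemble (GOE), with variances $1/N$ off the diagonal and $2/N$ on it. The ground state energy of the Sherrington–Kirkpatrick model converges (see [3] and the references therein):
$$\max_{\sigma\in\{\pm1\}^N}N^{-1}\sigma^\top W\sigma\to2P_*\quad\text{in probability},\tag{2.3}$$
where $P_*$ is Parisi's constant, numerically $0.763\ldots$.

**Theorem 2.1.** *In model (2.1) let $\theta=0$, $N\to\infty$, $D/N\to\infty$, and*
$$\lambda_N:=c\sqrt{D/N^3}\to\lambda\in[0,\infty].$$
*Let $\hat\xi$ be the score vector of a first principal component geodesic. The following limits hold in probability.*

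(i) *If $\lambda=0$ then $\mathcal W(\mathcal L(\hat\xi),\mathcal N)\to0$.*

(ii) *If $0<\lambda<\infty$ then there is a $\delta>0$ such that, with probability tending to one, $\mathcal L(\hat\xi)$ has distance at least $\delta$ from both $\mathcal N$ and $\mathcal R$. If $\lambda>1$ and $r^2<1-1/\lambda$, then the proportion of scores with $|\hat\xi_i|\le r$ tends to zero.*

(iii) *If $\lambda=\infty$ then $\mathcal W(\mathcal L(\hat\xi),\mathcal R)\to0$. The joint empirical distribution of the scores on a first and a second principal component geodesic tends to the uniform law on the four points $(\pm1,\pm1)$. If $N$ is even then $\hat\sigma:=\operatorname{sgn}\hat\xi$ satisfies*
$$\frac{\hat\sigma^\top H\hat\sigma}{N\eta}\to2P_*,$$
*and the maximum of this ratio over all sign vectors has the same limit.*

*For every $\lambda$, the Euclidean score vector $\xi^{\mathrm E}$ satisfies $\mathcal W(\mathcal L(\xi^{\mathrm E}),\mathcal N)\to0$ and $(\xi^{\mathrm E})^\top H\xi^{\mathrm E}/(N\eta)\to2$.*

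The matrix $\eta^{-1}\operatorname{Re}H$ is asymptotically a GOE matrix (Lemma 6.1). Hence, in case (iii) with $N$ even, the two groups form an approximate Sherrington–Kirkpatrick ground state.

The same mechanism distorts a true signal.

**Theorem 2.2.** *In model (2.1) let $N\to\infty$ through even values, $\theta\to0$, and $\theta/\eta\to\infty$. Suppose that the entries of $z$ are uniformly bounded and that $\mathcal L(z)$ tends to a law without atoms. Then the following hold in probability, up to the signs of the score vectors.*

(i) *$\xi^{\mathrm E}\approx z$.*

(ii) *If $N\theta\to\infty$ then $\hat\xi\approx z$.*

(iii) *If $N\theta\to0$ then $\hat\xi\approx\sigma^z$, where $\sigma^z$ is $1$ on the larger half of the entries of $z$ and $-1$ on the smaller half.*

**Remark 2.1.** Signal strengths as in Theorem 2.2(iii) exist exactly when $D/N^3\to\infty$. The condition $\lambda>1$ for a gap reads $D>\pi^2N^3$ at $\rho=\pi/4$, and approximately $D>9N^3/\rho^4$ for small $\rho$. The effect therefore concerns small samples with very many coordinates. We do not claim that $\lambda=1$ is the exact onset of the gap.

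## 3. Distance to geodesics

Define $f(s):=\arccos^2\sqrt s$ for $0\le s\le1$.

**Proposition 3.1.** *The function $f$ is strictly decreasing, and $f''\ge\frac23$ on $(0,1)$. Moreover,*
$$\alpha|f'(\beta)|=\rho\tan\rho=:\kappa,\qquad\tfrac12\alpha^2f''(\beta)=\kappa c .$$

*Proof.* For $s=\cos^2(u/2)$ with $0<u<\pi$, we have
$$f'(s)=-\frac u{\sin u},\qquad f''(s)=\frac{2(\sin u-u\cos u)}{\sin^3u}.$$
Further, $\sin u-u\cos u=\int_0^ut\sin t\,\mathrm dt\ge\int_0^u\sin^2t\cos t\,\mathrm dt=\frac13\sin^3u$. The two identities follow on setting $u=2\rho$. ∎

**Proposition 3.2.** *Let $\gamma(t)=x\cos t+v\sin t$ be a geodesic, let $p\in S$, and put $A=\langle x,p\rangle$ and $B=\langle v,p\rangle$. Then $d(p,\gamma)^2=f(s)$, where $s=|A|^2+|B|^2-s'$ and*
$$(\operatorname{Im}\bar AB)^2\le s'\le(\operatorname{Im}A)^2+(\operatorname{Im}B)^2 .$$
*If $\operatorname{Re}A>|B|$, then the projection of $p$ is unique and equals $\gamma(t)$, where $|t|<\pi/4$ and*
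$$\tan2t=\frac{2\operatorname{Re}\bar AB}{|A|^2-|B|^2}.$$

*Proof.* We have $s:=\cos^2d(p,\gamma)=\max_t|A\cos t+B\sin t|^2$. This is the larger eigenvalue of the real symmetric $2\times2$ matrix with diagonal entries $|A|^2,|B|^2$ and off-diagonal entry $\operatorname{Re}\bar AB$. Let $s'$ be the smaller eigenvalue. The determinant gives $ss'=(\operatorname{Im}\bar AB)^2$, and $s\le1$. Taking real parts gives $s\ge(\operatorname{Re}A)^2+(\operatorname{Re}B)^2$. This proves both inequalities. The formula for $t$ describes the leading eigenvector. ∎

Since $f$ is strictly convex, among geodesics with equal $\sum_is_i$ those with nearly equal $s_i$ fit best. This is the source of all the effects below. With the loss $\sin^2d$ used in [22], $f$ would be replaced by a linear function.

## 4. The projections pile up: an example on Kendall's shape spaces

In this section only, we consider shapes of $k$ landmarks in $\mathbb R^m$ for arbitrary $m\ge1$. Preshapes are real $m\times(k-1)$ matrices of unit norm, and $\Sigma_m^k$ is their quotient by $\mathrm{SO}(m)$.

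As in [14], the geodesics are the images of horizontal great circles. These lie in planes $P$ such that $xv^\top$ is symmetric for all $x,v\in P$. Denoting the orthogonal projection onto the plane also by $P$, we have
$$d(p,\gamma)^2=f\Big(\max_{R\in\mathrm{SO}(m)}|P(Rp)|^2\Big).$$
The projections of $p$ onto $\gamma$ are the shapes of $P(Rp)$ for the maximizing rotations $R$.

**Theorem 4.1.** *Fix $m$, $\rho$, and an even $N$, and let $k\to\infty$. Let $\mu$ be a preshape such that $\mu\mu^\top$ tends to a positive definite matrix $\Lambda$. Let $p_i$ be the normalization of*
$$\mu+\tan\rho\,(m(k-1))^{-1/2}g_i,$$
*where the $g_i$ are independent standard normal matrices. Take any first principal component geodesic and any projections of the data onto it.*

*Then the sample can be divided into two halves such that the distance from each projection to the shape of the average of its half tends to zero in probability. The distance between these two shapes tends in probability to*
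$$\arccos\frac{N\beta}{N\beta+2\alpha}>0 .$$

We first solve the limiting problem.

**Lemma 4.1.** *Suppose that $N$ is even and that $p_ip_j^\top=\beta\Lambda+\delta_{ij}(\alpha/m)I$ for all $i,j$, with $\Lambda$ positive definite. Then the conclusions of Theorem 4.1 hold exactly.*

*Proof.* Divide the sample into two halves, with averages $\bar p_+$ and $\bar p_-$. As $\bar p_+\bar p_-^\top=\beta\Lambda$, these span a horizontal plane and are in optimal position to each other. Also $|\bar p_\pm|^2=\beta+2\alpha/N=\langle p_i,\bar p_\pm\rangle$ for $p_i$ in the corresponding half. This gives the stated distance, and it shows that
$$\min F\le Nf(\beta+2\alpha/N).$$

Now let $P$ be optimal. Choose maximizing rotations $R_i$ and put $s_i=|P(R_ip_i)|^2$. The vectors $R_ip_i$ have Gram matrix $\beta K+\alpha I$, where $K$ is the Gram matrix of the $R_i\Lambda^{1/2}$ and has trace $N$. The sum $\sum_is_i$ is at most the sum of the two largest eigenvalues of $\beta K+\alpha I$, and hence at most $N\beta+2\alpha$.

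By Proposition 3.1 and the upper bound on $\min F$, equality holds and every $s_i$ equals $\beta+2\alpha/N$. It follows that $K$ has rank at most two, and that
$$P=\Big\{\sum_iu_iR_ip_i:u\in U\Big\}$$
for a two-dimensional space $U\subset\mathbb R^N$ containing the range of $K$. If $\Pi_U$ is the projection onto $U$, then
$$P(R_ip_i)=\sum_j(\Pi_U)_{ij}R_jp_j,\qquad s_i=\beta+\alpha(\Pi_U)_{ii}.$$
Thus $(\Pi_U)_{ii}=2/N$ for all $i$.

Rotating $P$, we may take $R_1=I$. For even $m$ we may also replace any $R_i$ by $-R_i$. For odd $m$, the matrices $R$ and $-R$ are never both rotations.

If $K$ has rank one, we may therefore assume that all $R_i=I$. Then $U$ is spanned by $\mathbf 1$ and a unit vector $y\perp\mathbf 1$ with $y_i^2=1/N$ for all $i$. So $U$ is spanned by the indicators of two halves.

Suppose that $K$ has rank two, so that $U$ is its range. For $u,u'\in U$, horizontality says that
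$$\beta\Big(\sum_iu_iR_i\Big)\Lambda\Big(\sum_ju_j'R_j\Big)^\top+\frac\alpha m\langle u,u'\rangle I$$
is symmetric. The sums $\sum_iu_iR_i$ fill the linear span of the $R_i$, so every $R_i\Lambda$ is symmetric. Then $R_i=(R_i\Lambda)\Lambda^{-1}$ has real eigenvalues, and is thus a symmetric involution.

Choose $R\ne\pm I$ among the $R_i$. Every $R_i$ is a linear combination of $I$ and $R$ with eigenvalues $\pm1$, so it equals $\pm I$ or $\pm R$. After removing signs, $U$ is spanned by the indicators of the two classes $\{i:R_i=I\}$ and $\{i:R_i=R\}$. As $(\Pi_U)_{ii}=2/N$, both classes have $N/2$ elements.

In either case $P(R_ip_i)$ is a rotation of the average of the half containing $p_i$. ∎

*Proof of Theorem 4.1.* By the law of large numbers, the products $p_ip_j^\top$ tend in probability to those of Lemma 4.1. Passing to subsequences, we may assume almost sure convergence.

The data and the two matrices spanning an optimal plane have $m(N+2)$ rows altogether. Right multiplication by an orthogonal matrix moves them into a shape space with a fixed number of landmarks, in which the plane remains optimal. By compactness and continuity, every limit point consists of data as in Lemma 4.1, an optimal plane for these data, and projections onto it. The lemma now yields the assertion. ∎

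**Remark 4.1.** After rescaling, the equilateral example of [15, Section 6.4] is an orthonormal basis of $\mathbb R^3$. There $\sum_is_i=2$ for every great circle, so by Proposition 3.1 the minimizers are those with $s_i=\frac23$. Their poles are $(\pm1,\pm1,\pm1)/\sqrt3$. Besides the three minimizers found numerically in [15] there is thus a fourth, whose pole is the intrinsic mean.

## 5. Geodesic PCA for nearly regular samples

We return to the spaces of Section 2.1. Call a sample *$\epsilon$-regular* if, for some $\mu\in S$, it has the form $p_i=a_i\mu+w_i$ with $a_i\ge0$ and $w_i\perp\mu$, and the matrix $H$ of (2.2) satisfies
$$\|H\|\le\epsilon,\qquad\sum_iH_{ii}^2\le\epsilon^2 .$$

This section is deterministic. Throughout, $\rho$ is fixed, $N\to\infty$, and $\epsilon\to0$. The constants in $\lesssim$ and $O(\cdot)$ do not depend on $N$, $D$, or $\epsilon$. Errors of vectors and matrices are measured in $|\cdot|$ and $\|\cdot\|$.

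For $\xi\in\mathcal S$ define
$$Q(\xi):=\frac1N\sum_i(\xi_i^2-1)^2,\qquad J(\xi):=\frac1N\xi^\top H\xi-\frac cN\,Q(\xi).$$
Note that $1+Q(\xi)$ is the kurtosis of $\xi$, and that
$$N^{-1}|\xi-\operatorname{sgn}\xi|^2\le Q(\xi).\tag{5.1}$$

**Theorem 5.1.** *Consider $\epsilon$-regular samples, and assume that $\epsilon\ge N^{-3}$ if $N$ is odd. Then the score vector of any first principal component geodesic satisfies $\hat\xi\approx\xi$ for some $\xi\in\mathcal S$ with*
$$Q(\xi)\lesssim N\epsilon,\qquad J(\xi)\ge\max_{\mathcal S}J-o(\epsilon).$$
*For either parity of $N$ and any $\epsilon\to0$, the Euclidean score vector maximizes $N^{-1}\xi^\top H\xi$ over $\mathcal S$ up to an error $O(\epsilon^2)$.*

### 5.1. Procrustes coordinates

**Lemma 5.1.** *After multiplying the $p_i$ by scalars of modulus one, we have $p_i=b_ie+r_i$ with $e\in S$, $r_i\perp e$, $b\in\mathbb R^N$, and $\sum_ib_ir_i=0$. Moreover,*
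$$|b-b_0\mathbf 1|\lesssim\epsilon,\qquad b_0:=\sqrt{\beta+\alpha/N}.$$
*If $\Pi$ is the projection onto $b^\perp$, then the Gram matrix of the $r_i$ is $\alpha(\Pi+\tilde H)$, where $\tilde H=\Pi\tilde H\Pi=\Pi H\Pi+O(\epsilon^2)$.*

*Proof.* From $a_i^2=\beta-\alpha H_{ii}$ we get $|a-\sqrt\beta\,\mathbf 1|\lesssim\epsilon$. The Gram matrix of the data is $G=aa^\top+\alpha I+\alpha H$, and $aa^\top+\alpha I$ has spectral gap $|a|^2\asymp N$. Hence the largest eigenvalue $\ell$ of $G$ and a corresponding unit eigenvector $u$ satisfy
$$\ell=|a|^2+\alpha+O(\epsilon),\qquad u=a/|a|+O(\epsilon/N).$$
Thus $\sqrt\ell\,u=b_0\mathbf 1+O(\epsilon)$.

Put $e:=\ell^{-1/2}\sum_iu_ip_i$, so that $\langle e,p_i\rangle=\sqrt\ell\,u_i$. The components of the data orthogonal to $e$ have Gram matrix $(I-uu^*)G(I-uu^*)$. The term $aa^\top$ contributes $O(\epsilon^2)$ to it, since $|(I-uu^*)a|\lesssim\epsilon$.

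Finally, multiply $p_i$ by $u_i/|u_i|=1+O(\epsilon)$. This makes $b_i=\sqrt\ell\,|u_i|$ real. It conjugates all matrices by a diagonal unitary matrix $I+O(\epsilon)$, which changes $H$ by $O(\epsilon^2)$. The relation $\sum_ib_ir_i=0$ is the eigenvector equation. ∎

The point $e$ is the full Procrustes mean, and the $r_i$ are the tangent coordinates used for the Euclidean scores.

Define $Lv:=(\langle v,r_i\rangle)_i$. By polar decomposition,
$$L=\sqrt\alpha\,(\Pi+\tilde H)^{1/2}V,\qquad VV^*=\Pi,\quad Ve=0 .$$
For a geodesic $x\cos t+v\sin t$, collect the quantities of Proposition 3.2 in vectors $A,B,s,s'$. Then
$$A=\langle x,e\rangle b+Lx,\qquad B=\langle v,e\rangle b+Lv ,$$
and both sums are orthogonal. Put
$$s_*:=\frac{|b|^2+\alpha}N,\qquad F_0:=Nf(s_*),\qquad\Delta:=Ns_*-\sum_is_i .$$
Then $s_*=b_0^2+\alpha/N+O(\epsilon N^{-1/2})$, which tends to $\beta$. Taylor's formula and Proposition 3.1 give
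$$F=F_0+|f'(s_*)|\Delta+\Omega,\qquad\Omega\ge\tfrac13|s-s_*\mathbf 1|^2 .\tag{5.2}$$
If $|s-s_*\mathbf 1|\to0$, then
$$\Omega=\big(\tfrac12f''(\beta)+o(1)\big)|s-s_*\mathbf 1|^2 .\tag{5.3}$$

We also need an estimate of $s$. By Proposition 3.2, $s_i$ lies between $(\operatorname{Re}A_i)^2+(\operatorname{Re}B_i)^2$ and $|A_i|^2+|B_i|^2$. All entries of $A$, $B$, and $b$ are bounded by one. So, for any $\xi\in\mathcal S$ and $y=\xi/\sqrt N$,
$$s-s_*\mathbf 1=\alpha(y^2-N^{-1}\mathbf 1)+O\big(|A-b|+|\operatorname{Im}B|^2+|\operatorname{Re}B-\sqrt\alpha\,y|+\epsilon\big).\tag{5.4}$$
Here $|y^2-N^{-1}\mathbf 1|^2=Q(\xi)/N$.

### 5.2. The first principal component geodesic

**Lemma 5.2.** *For every $\xi\in\mathcal S$ with $Q(\xi)\lesssim N\epsilon$ there is a geodesic with $F=F_0-\kappa J(\xi)+o(\epsilon)$.*

*Proof.* Let $y=\xi/\sqrt N$ and $\zeta=\Pi y/|\Pi y|$, so that $\zeta=y+O(\epsilon)$. Take $x=e$ and $v=V^*\zeta$. Then $A=b$, $B=\sqrt\alpha\,y+O(\epsilon)$, and $|B|^2=\alpha(1+\zeta^\top\tilde H\zeta)$.

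Proposition 3.2 gives $\sum_is_i'\lesssim\epsilon^2$. Hence $\Delta=-\alpha y^\top Hy+O(\epsilon^2)$. By (5.4),
$$|s-s_*\mathbf 1|^2=\alpha^2Q(\xi)/N+o(\epsilon).$$
Insert both expressions in (5.2) and (5.3), and use Proposition 3.1. ∎

The next lemma is the converse. It applies to all geodesics, with no prior assumption on their position.

**Lemma 5.3.** *Let $\gamma$ be a geodesic with $F(\gamma)\le F_0+O(\epsilon)$. Then there is a $\xi\in\mathcal S$ such that the score vector of $\gamma$ is $\approx\xi$, and*
$$Q(\xi)\lesssim N\epsilon,\qquad F(\gamma)\ge F_0-\kappa J(\xi)-o(\epsilon).$$
*Furthermore, with $y=\xi/\sqrt N$ and a suitable representation of $\gamma$,*
$$|x-e|+|A-b|\lesssim\sqrt{\epsilon/N},\qquad|Vv-y|\lesssim\sqrt\epsilon,\qquad|B|\lesssim1,\qquad\max_i|y_i|\to0 .\tag{5.5}$$

*Proof.* Choose the representation such that $|\langle\gamma(t),e\rangle|$ is maximal at $t=0$ and $x_e:=\langle x,e\rangle\ge0$. Then $\langle v,e\rangle=\mathrm i\omega$ with $\omega$ real and $|\omega|\le x_e$. In the real case $\omega=0$. Put
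$$h:=x-x_ee,\qquad\delta^2:=1-x_e^2-\omega^2\ge0,\qquad\zeta:=Vv .$$
Thus $|h|^2=\delta^2+\omega^2$ and $|\zeta|\le1$. From $\sum_is_i=|A|^2+|B|^2-\sum_is_i'$ we obtain
$$\Delta=\delta^2|b|^2-|Lh|^2+\alpha(1-|\zeta|^2)-\alpha\zeta^*\tilde H\zeta+\sum_is_i' .\tag{5.6}$$

First, we show that $\gamma$ passes close to $e$. We may assume that $\|L\|^2\le2$. Since
$$\sum_i\bar A_iB_i=\mathrm i\omega x_e|b|^2+\langle Lv,Lh\rangle,$$
Proposition 3.2 and the Cauchy–Schwarz inequality yield
$$\sum_is_i'\ge\frac1N\Big(\operatorname{Im}\sum_i\bar A_iB_i\Big)^2\ge\frac{\omega^2x_e^2|b|^4}{2N}-\frac{4|h|^2}N .$$
As $x_e^2\ge(1-\delta^2)/2$, we have $\delta^2+\omega^2x_e^2\ge|h|^2/2$. Together with $|b|^2\asymp N$ and (5.6), this shows that
$$\Delta\ge c_1N|h|^2-O(\epsilon)$$
for a constant $c_1>0$ and all large $N$. The hypothesis and (5.2) now give
$$|\Delta|\lesssim\epsilon,\qquad|s-s_*\mathbf 1|^2\lesssim\epsilon,\qquad\omega^2\le|h|^2\lesssim\epsilon/N .$$
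In particular $|x-e|+|A-b|\lesssim\sqrt{\epsilon/N}$ and $|B|\lesssim1$. Returning to (5.6), we find that
$$1-|\zeta|^2\lesssim\epsilon,\qquad\sum_is_i'\lesssim\epsilon,\qquad\Delta\ge-\alpha\zeta^*\tilde H\zeta-o(\epsilon).\tag{5.7}$$

Second, we show that $\zeta$ is nearly real. We have $\operatorname{Im}\bar A_iB_i=b_i\operatorname{Im}B_i+O(|A_i-b_i|)$, and the $b_i$ are bounded away from zero. So Proposition 3.2 and (5.7) imply that $|\operatorname{Im}B|\lesssim\sqrt\epsilon$. Since
$$B=\mathrm i\omega b+\sqrt\alpha\,\zeta+O(\epsilon),\qquad|\omega b|\lesssim\sqrt\epsilon,$$
it follows that $|\operatorname{Im}\zeta|\lesssim\sqrt\epsilon$.

The vector $\operatorname{Re}\zeta$ is orthogonal to $b$ and has norm $1-O(\epsilon)$. It is therefore within $O(\epsilon)$ of a real unit vector $y\perp\mathbf 1$. Put $\xi=\sqrt N\,y$. Then
$$|\zeta-y|\lesssim\sqrt\epsilon,\qquad|\operatorname{Re}B-\sqrt\alpha\,y|\lesssim\epsilon,\qquad\zeta^*\tilde H\zeta=y^\top Hy+O(\epsilon^{3/2}).$$

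The error in (5.4) is now $O(\sqrt{\epsilon/N}+\epsilon)=o(\sqrt\epsilon)$. Hence $Q(\xi)\lesssim N\epsilon$, and so $\max_i|y_i|\to0$. Also,
$$|s-s_*\mathbf 1|^2=\alpha^2Q(\xi)/N+o(\epsilon).$$
The lower bound for $F(\gamma)$ follows from (5.2), (5.3), and (5.7).

Finally, $A_i\to\cos\rho$ and $B_i\to0$ uniformly in $i$. By Proposition 3.2 the projections have parameters $t_i=\operatorname{Re}B_i/\cos\rho+o(|B_i|)$. Thus $|t-y\tan\rho|\to0$, which proves the assertion on the scores. ∎

*Proof of Theorem 5.1.* Centre and scale a sign vector whose entries sum to $0$ or $1$. This gives an element of $\mathcal S$ with $Q=0$ for even $N$, and $Q=O(N^{-2})$ for odd $N$. Hence $\max J\ge-O(\epsilon)$, and every maximizer of $J$ has $Q\lesssim N\epsilon$. By Lemma 5.2,
$$\min F\le F_0-\kappa\max J+o(\epsilon)\le F_0+O(\epsilon).$$
Lemma 5.3 now gives the first assertion.

The Euclidean score vector maximizes $\xi^\top(\Pi+\tilde H)\xi$ over $\mathcal S$. By Lemma 5.1 this form equals $N+\xi^\top H\xi+O(N\epsilon^2)$ on $\mathcal S$, which gives the second assertion. ∎

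### 5.3. The second principal component geodesic

**Proposition 5.1.** *If $N\epsilon\to0$, then the joint empirical distribution of the scores on a first and a second principal component geodesic tends to the uniform law on $\{-1,1\}^2$.*

*Proof.* We may enlarge $\epsilon$ so that $N^{-3}\le\epsilon=o(1/N)$. Let $x,v,\xi,y$ belong to the first geodesic $\gamma_1$, as in Lemma 5.3.

We first construct an admissible geodesic with $F\le F_0+o(1/N)$. Order the entries of $y$ and assign alternating signs to them. The resulting sign vector has inner product at most $3\max_i|y_i|=o(1)$ with $y$, in absolute value. Centring and normalizing it gives a unit vector $y'\perp\mathbf 1$ with
$$\langle y',y\rangle=o(N^{-1/2}),\qquad Q(\sqrt N\,y')=O(N^{-2}).$$
Let $v^0=V^*\Pi y'/|\Pi y'|$. By (5.5), $\langle v^0,x\rangle=o(1/N)$ and $\langle v^0,v\rangle=o(N^{-1/2})$.

Orthonormalize $v^0$ against $x$ and $v$ over $\mathbb K$, and call the result $v'$. The geodesic $x\cos t+v'\sin t$ meets $\gamma_1$ orthogonally at all common points. It has the same vector $A$ as $\gamma_1$, and its second vector is
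$$B'=\sqrt\alpha\,y'+o(N^{-1/2}).$$
The unit vector $v'$ is within $o(N^{-1/2})$ of the range of $V^*$. Consequently $|B'|^2\ge|Lv'|^2\ge\alpha-o(1/N)$. Also $|A|^2\ge x_e^2|b|^2\ge|b|^2-o(1/N)$, and $\sum_is_i'=o(1/N)$ by Proposition 3.2.

Hence $\Delta\le o(1/N)$ for this geodesic, and (5.4) gives $|s-s_*\mathbf 1|^2=o(1/N)$. By (5.2) and (5.3), its value of $F$ is at most $F_0+o(1/N)$.

Lemma 5.3 therefore applies to the second geodesic $\gamma_2$, with a larger $\epsilon$ that is still $o(1/N)$. It yields $\xi_2=\sqrt N\,y_2$ with $Q(\xi_2)\to0$. By (5.1), both $\mathcal L(\xi)$ and $\mathcal L(\xi_2)$ tend to $\mathcal R$. It remains to show that $\langle y,y_2\rangle\to0$.

At a common point we have $\gamma_1(t)=\phi\gamma_2(t')$ and $\operatorname{Re}\langle\dot\gamma_1(t),\phi\dot\gamma_2(t')\rangle=0$, where $|\phi|=1$. Pass to a subsequence along which $t$, $t'$, $\phi$, and $\langle y,y_2\rangle$ converge. Keep the notation for the first three limits, and call the last one $\psi$. By (5.5),
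$$\cos t=\phi\cos t',\qquad|y\sin t-\phi y_2\sin t'|\to0,\qquad(\operatorname{Re}\phi)(\sin t\sin t'+\psi\cos t\cos t')=0 .$$
Suppose that $\sin t\ne0$. As $y$ and $y_2$ are real unit vectors, we get $\phi=\pm1$, $\psi=\pm1$, and $\sin t=\phi\psi\sin t'$. The left-hand side of the last equation is then $\psi\neq0$, a contradiction. Thus $\sin t=\sin t'=0$ and $\phi=\pm1$, and the last equation gives $\psi=0$. ∎

## 6. Geodesic PCA for noisy data

We use three standard facts on the GOE [2]. Its extreme eigenvalues tend to $\pm2$ in probability, its empirical spectrum tends to the semicircle law, and its eigenvectors are Haar distributed.

### 6.1. The Gram matrix

**Lemma 6.1.** *In model (2.1) let $N\to\infty$, $\eta\to0$, and $\theta\to0$, and let the entries of $z$ be uniformly bounded if $\theta>0$. Then there is a constant $C$ such that the sample is $C(\eta+\theta)$-regular with probability tending to one. On an enlarged probability space there is a GOE matrix $W$ with*
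$$\big\|\operatorname{Re}H-\eta W-\theta N^{-1}zz^\top\big\|=o_{\mathrm P}(\eta+\theta).$$

*Proof.* Let $g_i'$ be the component of $g_i$ orthogonal to $\mu$, and let $\Gamma$ be the Gram matrix of the vectors $D^{-1/2}g_i'$. With probability tending to one, $\|\Gamma-I\|\le C\eta$. This is [23, Theorem 4.6.1], whose net argument applies equally over $\mathbb C$.

The matrix $D\operatorname{Re}\Gamma$ is real Wishart with $D$ degrees of freedom. By Bartlett's decomposition [18], $\operatorname{Re}\Gamma=YY^\top$ for a lower triangular matrix $Y$ with independent entries. Those below the diagonal are normal with variance $1/D$, and $DY_{ii}^2\sim\chi^2_{D-i+1}$. The strictly lower part $Y_0$ has norm $O_{\mathrm P}(\eta)$, and
$$\max_i|Y_{ii}-1|=O_{\mathrm P}\big(N/D+\sqrt{\log N/D}\big)=o_{\mathrm P}(\eta).$$
Hence $\operatorname{Re}\Gamma=I+Y_0+Y_0^\top+o_{\mathrm P}(\eta)$. Adding an independent Gaussian diagonal, of norm $o_{\mathrm P}(1)$, turns $\eta^{-1}(Y_0+Y_0^\top)$ into a GOE matrix $W$.

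Write $q_i=q_i^0\mu+q_i'$ with $q_i'\perp\mu$. The Gram matrix of the $q_i'$ is
$$\tan^2\!\rho\,\big(\Gamma+\theta N^{-1}zz^\top+O_{\mathrm P}(\sqrt\theta\,\eta)\big).$$
Consider the deviations $|q_i^0-1|$ and $\big||q_i'|^2-\tan^2\rho\big|$. By Gaussian and chi-square tail bounds, their maximum is
$$O_{\mathrm P}\big(\sqrt{\log N/D}+\theta/N\big)=o_{\mathrm P}(\eta+\theta).$$
By Chebyshev's inequality, their sum of squares is at most a constant times $(\eta+\theta)^2$ with probability tending to one.

Now $w_i=\overline{q_i^0}\,q_i'/(|q_i^0||q_i|)$. The first bound shows that the scalar factors equal $\cos\rho+o_{\mathrm P}(\eta+\theta)$ uniformly in $i$. This gives the expansion of $H$ and the bound on $\|H\|$. The second bound controls $\sum_iH_{ii}^2$. ∎

### 6.2. The double-well energy

For $\xi\in\mathcal S$ put
$$\mathcal E_\lambda(\xi):=N^{-1}\xi^\top W\xi-\lambda Q(\xi).$$

We shall test $\mathcal E_\lambda$ with vectors $x\in\mathbb R^N$ whose moments $m_j=N^{-1}\sum_ix_i^j$ satisfy the following conditions: $m_1\to0$, $m_2$ is bounded away from zero, and $m_4$ is bounded. For bounded $\lambda$, centring and scaling such a vector shows that
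$$\max_{\mathcal S}\mathcal E_\lambda\ge\frac{x^\top Wx}{Nm_2}-\lambda\Big(\frac{m_4}{m_2^2}-1\Big)-o_{\mathrm P}(1).\tag{6.1}$$
Let $x^*$ be a leading eigenvector of $W$, of length $\sqrt N$ and with a random sign. It is uniformly distributed on the sphere of that radius, so its empirical moments tend to those of $\mathcal N$. In particular,
$$\max_{\mathcal S}\mathcal E_\lambda\ge2-2\lambda-o_{\mathrm P}(1).\tag{6.2}$$

The law of $W$ is invariant under conjugation by diagonal sign matrices. Hence a maximizer $\sigma^*$ in (2.3), taken with a random sign, is uniform on $\{\pm1\}^N$. For even $N$ it can be balanced by changing $O_{\mathrm P}(\sqrt N)$ entries. So (2.3) also holds for the maximum over balanced sign vectors.

The proof of the next lemma is the net argument familiar from Dvoretzky's theorem; compare [4].

**Lemma 6.2.** *If $\xi\in\mathcal S$, possibly depending on $W$, satisfies $N^{-1}\xi^\top W\xi\to2$ in probability, then $\mathcal W(\mathcal L(\xi),\mathcal N)\to0$ in probability.*

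*Proof.* The function $\Psi(x)=\mathcal W(\mathcal L(x),\mathcal N)$ is $N^{-1/2}$-Lipschitz. It tends to zero in probability for $x$ uniform on the sphere of radius $\sqrt N$. Fix $\delta\in(0,1)$. Concentration on the sphere [23, Theorem 5.1.4] gives $\mathrm P(\Psi>\delta)\le2\exp(-c_2\delta^2N)$ for large $N$, with an absolute constant $c_2>0$.

Let $U$ be spanned by the leading $\lceil tN\rceil$ eigenvectors of $W$. This subspace is uniformly distributed, and its sphere of radius $\sqrt N$ has a $\delta\sqrt N$-net with at most $(3/\delta)^{\lceil tN\rceil}$ points. For small fixed $t>0$, a union bound shows that $\Psi\le2\delta$ on this sphere with probability tending to one.

By the semicircle law, the remaining eigenvalues stay below a number less than $2$. So $\xi$ is within $o_{\mathrm P}(\sqrt N)$ of $U$. As $\delta$ is arbitrary, the assertion follows. ∎

**Lemma 6.3.** *Let $0<\lambda<\infty$, and let $\xi\in\mathcal S$ satisfy $\mathcal E_\lambda(\xi)\ge\max_{\mathcal S}\mathcal E_\lambda-o_{\mathrm P}(1)$. Then the conclusions of Theorem 2.1(ii) hold for $\xi$.*

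*Proof.* First, we separate $\mathcal L(\xi)$ from $\mathcal N$. Apply (6.1) to
$$x_i=x_i^*-t\big((x_i^*)^3-3x_i^*\big)$$
with a small fixed $t>0$. The perturbation is asymptotically orthogonal to the eigenvector $x^*$. Up to terms $o_{\mathrm P}(1)$, we therefore have
$$N^{-1}x^\top Wx=2+O(t^2),\qquad m_2=1+O(t^2),\qquad m_4=3-24t+O(t^2).$$
Thus $\max\mathcal E_\lambda\ge2-2\lambda+\lambda\delta_1-o_{\mathrm P}(1)$ for some $\delta_1>0$. As $\|W\|\to2$, it follows that $Q(\xi)\le2-\delta_1+o_{\mathrm P}(1)$. The laws with fourth moment at most $3-\delta_1/2$ form a closed set that does not contain $\mathcal N$. This gives the first separation.

Second, we separate $\mathcal L(\xi)$ from $\mathcal R$. For a fixed sign vector $\sigma$, the numbers $\chi_i=\sigma_i(W\sigma)_i$ are distributed as independent standard normal variables plus a common random shift. The probability that an interval of length $\delta_2<1$ contains at least $N/10$ of them is at most $2^N\delta_2^{N/10-1}$. Take $\delta_2=5^{-10}$. By a union bound, with probability tending to one there is no such interval for any $\sigma$.

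Apply this to $\sigma^*$. Among the at least $N/2$ indices carrying its more frequent sign, select the $\lfloor N/6\rfloor$ with the largest $\chi_i$ and the $\lfloor N/6\rfloor$ with the smallest. At least $N/6$ indices lie in between, so the two groups of values are at least $\delta_2$ apart. Put $u_i=\sigma_i^*$ on the first group, $u_i=-\sigma_i^*$ on the second, and $u_i=0$ elsewhere. Then
$$u\perp\mathbf 1,\qquad u\perp\sigma^*,\qquad u^\top W\sigma^*\ge\delta_2\lfloor N/6\rfloor .$$
For $x=\sigma^*+tu$, both $m_2$ and $m_4$ are $1+O(t^2)$. Hence (6.1), with a small fixed $t$, gives
$$\max\mathcal E_\lambda\ge2P_*+\delta_3-o_{\mathrm P}(1)$$
for some $\delta_3>0$. On the other hand, comparing $\xi$ with $\operatorname{sgn}\xi$ gives
$$\mathcal E_\lambda(\xi)\le2P_*+4\,\mathcal W(\mathcal L(\xi),\mathcal R)+o_{\mathrm P}(1).$$
This proves the second separation.

Finally, let $\lambda>1$ and $r_0^2=1-1/\lambda$. Put
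$$n_j:=\frac1N\sum_i(r_0^2-\xi_i^2)_+^{\,j},\qquad j=1,2 .$$
Fix a small $t>0$ and form a random vector $x$ as follows. Independently for each $i$ with $|\xi_i|<r_0$, with probability $t$ replace $\xi_i$ by a variable with values $\pm r_0$ and mean $\xi_i$. Leave all other entries unchanged.

Given $W$ and $\xi$, the entries of $x-\xi$ are independent, centred, and bounded. So $N^{-1}x^\top Wx$ has conditional mean $N^{-1}\xi^\top W\xi+O(\max_i|W_{ii}|)$ and conditional variance $O(\|W\|^2/N)$. Up to terms $o_{\mathrm P}(1)$, we also have
$$m_1=0,\qquad m_2=1+tn_1,\qquad m_4=1+Q(\xi)+t(2r_0^2n_1-n_2).$$
Inserting these values in (6.1) and expanding in $t$ gives
$$\max\mathcal E_\lambda\ge\mathcal E_\lambda(\xi)+tn_1\Big(2\lambda(1+Q(\xi))-2\lambda r_0^2-\frac{\xi^\top W\xi}N\Big)+t\lambda n_2-O(t^2)-o_{\mathrm P}(1).$$
The bracket is at least $2-\|W\|=-o_{\mathrm P}(1)$. Therefore $n_2\le O(t)+o_{\mathrm P}(1)$ for every small $t$, and so $n_2\to0$ in probability. This is the asserted gap. ∎

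### 6.3. Proofs of the main results

*Proof of Theorem 2.1.* By Lemma 6.1, and since $c/(N\eta)=\lambda_N$,
$$\eta^{-1}J=\mathcal E_{\lambda_N}+o_{\mathrm P}(1)\quad\text{uniformly on }\mathcal S .$$
If $\lambda<\infty$ or $N$ is even, Theorem 5.1 applies with $\epsilon=C\eta$. It gives $\hat\xi\approx\xi$, where
$$\mathcal E_{\lambda_N}(\xi)\ge\max_{\mathcal S}\mathcal E_{\lambda_N}-o_{\mathrm P}(1),\qquad Q(\xi)\lesssim N\eta .\tag{6.3}$$

If $\lambda=0$, then (6.2) and (6.3) imply that $N^{-1}\xi^\top W\xi\to2$, and Lemma 6.2 proves (i). The same argument, with the second part of Theorem 5.1, proves the assertion on the Euclidean scores for every $\lambda$.

If $0<\lambda<\infty$, then $Q$ is bounded at $\xi$ by (6.3), and at the maximizers of $\mathcal E_\lambda$ by (6.2). We may therefore replace $\lambda_N$ by $\lambda$ in (6.3), and Lemma 6.3 applies. Its conclusions pass from $\xi$ to $\hat\xi$, which proves (ii).

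If $\lambda=\infty$ then $N\eta\to0$. The distributional assertions of (iii) follow from Theorem 5.1 and Proposition 5.1, with $\epsilon=C\eta+N^{-3}$, together with (5.1). For even $N$, balanced sign vectors belong to $\mathcal S$ and have $Q=0$. So (6.3) gives
$$N^{-1}\xi^\top W\xi\ge2P_*-o_{\mathrm P}(1).$$
Since $\hat\sigma\approx\xi$, the same bound holds for $\hat\sigma$. The matching upper bound is (2.3), and Lemma 6.1 transfers both from $W$ to $H/\eta$. ∎

*Proof of Theorem 2.2.* By Lemma 6.1 we may take $\epsilon$ to be a constant multiple of $\theta$. Uniformly on $\mathcal S$,
$$\frac{J(\xi)}\theta=\Big(\frac{\xi^\top z}N\Big)^2-\frac c{N\theta}\,Q(\xi)+o_{\mathrm P}(1).$$
By Theorem 5.1, the Euclidean scores asymptotically maximize the first term. This gives (i).

If $N\theta\to\infty$ then $J(z)/\theta\to1$, because $Q(z)$ is bounded. The vector $\xi$ of Theorem 5.1 therefore satisfies $|\xi^\top z|/N\to1$, which gives (ii).

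Let $N\theta\to0$. Then $Q(\xi)\to0$, so $\xi\approx\sigma:=\operatorname{sgn}\xi$ and $\sum_i\sigma_i=o(N)$. Comparing $J(\xi)$ with $J(\sigma^z)$, and changing the sign of $\xi$ if necessary, we get
$$\sigma^\top z\ge(\sigma^z)^\top z-o_{\mathrm P}(N).$$
With $z_{\mathrm{med}}$ a median of the entries of $z$, this becomes
$$\sum_{i:\ \sigma_i\ne\sigma_i^z}|z_i-z_{\mathrm{med}}|=o_{\mathrm P}(N).$$
As the limit of $\mathcal L(z)$ has no atoms, the sum has only $o_{\mathrm P}(N)$ terms. This proves (iii). ∎

**Remark 6.1.** We have not established the transition at $N^3$ for shapes in three or more spatial dimensions. There Theorem 4.1 covers only fixed even $N$. The rank-two case in the proof of Lemma 4.1 shows the additional difficulty: an optimal geodesic may pass the data twice.
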